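# Multi-scale Ensemble Learning that Preserves Unobserved Long-Run Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction with expert advice combines $N$ predictors so as to perform nearly as well as the best one. The predictors often carry long-run guarantees, such as parity between groups, which the combination may lose. Blum, Gunasekar, Lykouris and Srebro asked how to prevent this loss, and showed that it can be unavoidable when the guarantees hold only at the final round. We determine the answer when the running imbalance of every predictor is at most $B$. Over $T$ rounds, the least imbalance that a learner with regret $R$ can guarantee is

$$\Theta\Big(\min\Big\{T,\ \sqrt{BT\ln N\cdot\ln\big(1+BT\ln N/R^2\big)}\Big\}\Big).$$

One deterministic algorithm, which sees only the losses, attains this for all constraints and all $B$ at once. At optimal regret, it replaces the factor $B$ in the standard bound by $\sqrt{B\ln(1+B)}$. The main step is a no-regret algorithm whose weights have optimally small variation at every time scale. If low regret is required on every interval, the standard bound cannot be improved.

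## 1 Introduction

Predictors used in sequential tasks often come with a guarantee besides accuracy. A classifier may give two groups the same false negative rate, a conformal predictor may cover the label at a prescribed frequency, and a bidding policy may spend at a prescribed pace. Each guarantee says that a sequence of residuals has a small cumulative sum. Given several such predictors, one would like to combine them with low regret and keep the guarantee. The combining algorithm may be unable to monitor the residuals, for instance because it is not allowed to see group membership.

Blum et al. (2018) posed this question for non-discrimination. They proved that no-regret learners cannot preserve equalized odds in general. In their instance for group-unaware learners, the predictors are balanced at the final round but have linear imbalance midway. This leaves open what is possible when the running imbalance is at most some $B\ll T$.

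The standard remedy is to move the weights slowly, which gives imbalance $O(BT\ln N/R)$ at regret $R$. At optimal regret this bound is vacuous once $B\ge\sqrt T$, the size of an ordinary random fluctuation. Exponential weights does fail there (Section 4). We determine the optimal trade-off in $B$, $N$, $R$ and $T$, up to universal constants.

**Related work:** Our starting point is the multi-model conformal ensemble of Hajihashemi and Shen (2024). Each of their models corrects its own miscoverage level, so its errors telescope. Following Bhatnagar et al. (2023), they cut time into groups and bound the coverage error of the ensemble by the drift of its weights within a group. Their guarantee is conditional on that drift being small. We treat the drift as the quantity to be minimized. We also borrow their pool of components with geometrically spaced lifetimes (Daniely et al., 2015), but measure a lifetime in distance travelled.

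Low-switching algorithms (Kalai and Vempala, 2005; Geulen et al., 2010; Altschuler and Talwar, 2018) control the total path length of the weights. The movement over $k$ rounds is then usually bounded by $k$ times the movement over one. This is the standard step in learning with memory (Anava et al., 2015; Kumar et al., 2023) and with dependent data (Agarwal and Duchi, 2013). It also gives the $O(BT\ln N/R)$ bound, which is the best earlier guarantee we know for our problem.

A separate literature studies learners that observe their constraint (Mannor et al., 2009; Liakopoulos et al., 2019; Braverman et al., 2025, 2026). The last of these papers also measures imbalance by the largest partial sum. Those algorithms use the constraint values, which our learner never sees.

Several of our tools have precedents. Trading at level crossings to bound the variation of a path appears in Vovk (2011), as a pathwise counterpart of the martingale inequality of Lépingle (1976). Negative Bregman terms are used as a resource by Agarwal et al. (2017), and reflected steps by Malitsky (2015). We return to the simplex by the reduction of Cutkosky and Orabona (2018). Our lower bound combines blocks of random signs, as in Altschuler and Talwar (2018), with phases of increasing stakes, as in Immorlica et al. (2022).

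**Contributions.**

**I)** We introduce the **M**ulti-scale **A**nchor **R**eflection **E**nsemble (MARE). It meets any regret target down to the optimal order, while its weights have optimal variation at all time scales simultaneously.

**II)** We show that MARE preserves every long-run constraint shared by the experts, in any normed space, without observing the constraint or knowing $B$.

**III)** We prove a matching lower bound, including the logarithmic factors. We also determine the trade-off when regret is required on every interval.

## 2 Preliminaries

There are $N\ge2$ experts. In round $t\in[T]$, the learner chooses $x_t$ in the simplex $\Delta_N$ and then observes a loss vector $\ell_t\in[-1,1]^N$. Its regret after $\tau$ rounds is

$$\mathrm{Reg}_\tau=\max_{u\in\Delta_N}\sum_{t\le\tau}\langle \ell_t,x_t-u\rangle .$$

Expert $i$ also produces a *residual* $c_t(i)$ in a normed space $\mathcal V$, with $\|c_t(i)\|\le1$. We extend $c_t$ linearly by $c_t(x)=\sum_i x(i)c_t(i)$. For an integer $B\in[T]$, the residuals are *$B$-balanced* if

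$$\Big\|\sum_{s\le t}c_s(i)\Big\|\le B\qquad\text{for all } t\in[T],\ i\in[N].$$

The learner's *disparity* is

$$\mathrm{Disp}=\max_{\tau\le T}\Big\|\sum_{t\le\tau}c_t(x_t)\Big\|.$$

A learner is *blind* if $x_t$ depends only on past losses and internal randomness. No relation between losses and residuals is assumed.

We measure drift by the modulus of variation (Chanturiya, 1974):

$$\mathrm{Var}_n(x)=\max\Big\{\sum_{i=1}^n\|x_{t_i}-x_{s_i}\|_1:\ 1\le s_1\le t_1\le s_2\le\dots\le s_n\le t_n\le T\Big\}.$$

The following lemma is the grouping argument in the form we need (proof in A.1).

**Lemma 1.** *For any weights $x_1,\dots,x_T$ and any $B$-balanced residuals,*

$$\mathrm{Disp}\le B\big(1+2\,\mathrm{Var}_{\lceil T/B\rceil}(x)\big).$$

Bounding $\mathrm{Var}_n$ by the total path length gives the standard guarantee. To do better, a learner must keep its small steps from adding up to large swings too often.

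Throughout, $c$ and $C$ denote positive universal constants, and

$$H=e^2\ln(eN),\qquad \Psi(R,B)=\min\Big\{T,\ \sqrt{HBT\ln\big(1+HBT/R^2\big)}\Big\}.$$

Let $p=1+1/\ln(eN)$, and let $D(u,v)$ be the Bregman divergence of $\psi(x)=\frac H2\|x\|_p^2$. For $y\in\mathbb R^N$ with $\sum_iy(i)=1$, let $P(y)=y_+/\|y_+\|_1\in\Delta_N$, where $y_+$ is the coordinatewise positive part. Let $\mathrm{sgn}(y)$ be the vector of signs of $y$, with $\mathrm{sgn}(0)=1$.

## 3 Methodology

Subsection 3.1 presents MARE and its guarantees against the best fixed expert. Subsection 3.2 shows that they are optimal. Subsection 3.3 treats learners that must have low regret on every interval.

### 3.1 Preserving Constraints in Static Environments

Consider mirror descent with iterate $z_t$ and step size $1/W$. Increasing $W$ makes the iterate steadier, but the regret bound contains the term $HW$. The learner must therefore earn any increase before making it.

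Large swings provide the earnings. Suppose that $z_t$ travels a distance $\varepsilon$ from an earlier position $a$, which we call an *anchor*. The losses must have pushed it there. A learner who exaggerates the move by playing $z_t+(z_t-a)$ gains order $W\varepsilon^2$ over one who plays $z_t$, apart from the usual second-order cost of mirror descent.

MARE keeps one anchor $a^j$ and one stake $b^j$ for each distance $\varepsilon_j=2^jR/T$. It reflects the stake-weighted mean of the anchors through $z_t$. An anchor's lifetime ends when $z_t$ has moved $\varepsilon_j$ away from it. Its earnings are then added to its stake, and $W$ is the sum of all stakes.

---

**Algorithm 1** Multi-scale Anchor Reflection Ensemble (MARE)

**Require:** horizon $T$ and regret target $R\in[6\sqrt{HT},\,T]$.

Set $\varepsilon_j=2^jR/T$ for all $j\ge0$, and $J=\max\{j:\varepsilon_j\le2\}$. Let $z_1$ be uniform. For $j\in[J]$, set

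$$a_1^j=z_1,\qquad b_1^j=2^{-j}R/(2H),\qquad q_j=\varepsilon_j^2/(2H).$$

**For** $t\in[T]$:

1. Set $W_t=\sum_{j\in[J]} b_t^j$ and $w_t^j=b_t^j/W_t$.
2. Set $y_t=2z_t-\sum_{j\in[J]} w_t^ja_t^j$, and play $x_t=P(y_t)$.
3. Observe $\ell_t$, and set $g_t=\ell_t+\mathrm{sgn}(y_t)$.
4. Set $z_{t+1}=\arg\min_{z\in\Delta_N}\{\langle g_t,z\rangle+W_tD(z,z_t)\}$.
5. For each $j\in[J]$, if $\|z_{t+1}-a_t^j\|_1\ge\varepsilon_j$, *renew* scale $j$ by setting $a_{t+1}^j=z_{t+1}$ and $b_{t+1}^j=(1+q_j)b_t^j$. Otherwise keep $a^j$ and $b^j$ unchanged.

---

Each round takes one mirror step and $O(N\ln T)$ further operations. The next theorem is our main technical result (proof in A.2 and A.3).

**Theorem 1.** *For every loss sequence, Algorithm 1 has $\mathrm{Reg}_\tau\le R$ for all $\tau\le T$. Simultaneously for all $n\ge1$,*

$$\mathrm{Var}_n(x)\le C\sqrt{Hn\,\ln\Big(1+\frac{HT^2}{nR^2}\Big)} .$$

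For example, at optimal regret the weights make only $O(\ln N\ln T)$ successive changes of constant size. Exponential weights can make order $\sqrt T$ such changes. Combining Theorem 1 with Lemma 1 gives the following two results (proofs in A.4).

**Theorem 2.** *For every loss sequence, every $B\in[T]$ and all $B$-balanced residuals, Algorithm 1 has $\mathrm{Disp}\le C\,\Psi(R,B)$.*

The statement is deterministic, so the residuals may be chosen after the whole run has been seen.

**Corollary 1.** *There is a deterministic blind learner, with no parameter other than $N$, such that for every $t$ and all residuals that are $B$-balanced up to round $t$,*

$$\mathrm{Reg}_t\le C\sqrt{Ht},\qquad \Big\|\sum_{s\le t}c_s(x_s)\Big\|\le C\sqrt{HBt\ln(1+B)} .$$

### 3.2 Optimality

The next theorem matches Theorem 2, even against learners that know $B$ (proof in A.5).

**Theorem 3.** *Let $6\sqrt{HT}\le R\le T/12$ and $B\in[T]$. Consider any blind learner, possibly randomized, whose expected regret is at most $R$ on every fixed loss sequence. There are fixed losses and $B$-balanced real residuals on which*

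$$\mathbb E[\mathrm{Disp}]\ge c\,\Psi(R,B).$$

*If residuals may take values in $(\mathbb R^T,\|\cdot\|_1)$, the same bound holds for learners that are given all residuals in advance.*

Thus the minimax disparity is $\Theta(\Psi(R,B))$, and it has two regimes. When $R\ge\sqrt{HBT}$, it has order $HBT/R$, so moving slowly is optimal. Below that point, lowering the regret all the way to its optimal order costs only a factor $O(\sqrt{\ln(1+B)})$ in disparity.

For fixed $N$ and $R=\Theta(T^a)$ with $1/2\le a<1$ in the range of Theorem 3, disparity $o(T)$ is achievable if and only if $B=o(T/\ln T)$.

Theorem 3 also shows that Theorem 1 is tight at every scale. For $n\le T$, apply it with $B=\lceil T/n\rceil$ and use Lemma 1. Every learner with regret at most $R$ then has, on some loss sequence,

$$\mathbb E[\mathrm{Var}_n(x)]\ge c\min\Big\{n,\sqrt{Hn\ln\big(1+HT^2/(nR^2)\big)}\Big\}-\tfrac12 .$$

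### 3.3 Preserving Constraints in Dynamic Environments

MARE uses gains from earlier rounds to pay for slower movement later. A learner judged on every interval cannot do this. Blum et al. (2018) showed that low shifting regret conflicts with equalized error rates. The following theorem gives the exact trade-off in our model (proof in A.6).

**Theorem 4.** *Let $6\sqrt{HT}\le R\le T/12$ and $B\in[T]$. Among blind learners with expected regret at most $R$ on every interval, the minimax disparity is*

$$\Theta\big(\min\{T,\ HBT/R\}\big).$$

*Moreover, let $d=\lfloor\log_2N\rfloor$, let $\Gamma>0$, and set $h=\lceil8\Gamma^2/d\rceil$. If $h\le B$ and $2dh\le T$, then every blind learner with expected regret at most $\Gamma\sqrt{|I|}$ on each interval $I$ has worst-case expected disparity at least $T/8$.*

Strongly adaptive learners can therefore lose an unobserved guarantee even when $B$ is polylogarithmic.

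## 4 Examples

This section works out consequences of the theorems. We report no experiments.

**Comparison with slow weights:** Table 1 gives the orders of the bounds for fixed $N$ and regret $\Theta(\sqrt T)$.

| Running imbalance $B$ | Standard bound | MARE (optimal) |
|---|---|---|
| $1$ | $T^{1/2}$ | $T^{1/2}$ |
| $T^{1/4}$ | $T^{3/4}$ | $T^{5/8}\sqrt{\ln T}$ |
| $T^{1/2}$ | $T$ | $T^{3/4}\sqrt{\ln T}$ |
| $T^{9/10}$ | $T$ | $T^{19/20}\sqrt{\ln T}$ |

*Table 1: Worst-case disparity at optimal regret.*

Exponential weights with rate $\eta$ attains the middle column. Take two experts, an even $B$, and a horizon divisible by $2B$. Let the cumulative loss difference $L_t$ follow a unit-slope triangle wave between $-B/2$ and $B/2$, starting at zero. The weight of the first expert is $x_t(1)=1/(1+e^{\eta L_{t-1}})$. Give this expert residual $-1$, $0$ or $1$ according as $L_{t-1}$ is positive, zero or negative, and give the other expert residual zero. These residuals are $B$-balanced, and

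$$\sum_tc_t(x_t)=\sum_t\big|x_t(1)-\tfrac12\big|=\Omega(T\min\{1,\eta B\}).$$

**Equalized odds:** Let $S_a$ and $S_b$ be the rounds with a positive label from groups $a$ and $b$, and let $n_0=\min\{|S_a|,|S_b|\}\ge1$. Let $f_t(i)$ indicate that expert $i$ predicts negative. Set

$$c_t(i)=n_0\,f_t(i)\Big(\frac{\mathbb I[t\in S_a]}{|S_a|}-\frac{\mathbb I[t\in S_b]}{|S_b|}\Big).$$

The learner's gap in false negative rates is $|\sum_tc_t(x_t)|/n_0$. If these residuals are $B$-balanced, MARE keeps the gap below $C\Psi(R,B)/n_0$. The same run does this for false positive rates and for every other pair of groups whose residuals are balanced. It never uses group membership.

**Group-wise coverage:** Suppose each of $N$ models runs adaptive conformal inference with step $\gamma$ separately on each of several disjoint groups. Within each group, its miscoverage count then stays within $1+1/\gamma$ of the target (Gibbs and Candès, 2021, Proposition 4.1). Take $\gamma=T^{-1/2}$ and let the loss be the normalized set size. MARE has regret $O(\sqrt{T\ln N})$ in set size. Its weighted miscoverage count is within $O(T^{3/4}\sqrt{\ln N\ln T})$ of the target in every group.

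## Conclusion

We determined how well a no-regret learner can preserve long-run constraints that all its experts satisfy with bounded running imbalance. One blind algorithm is optimal for all such constraints, because its weights have optimal variation at every time scale. The results assume full information about the losses, and we have not optimized constants. The lower bound does not cover a learner that observes a small number of scalar constraints. Bandit feedback is left open.

## A Proofs

We first collect the geometric facts used below.

**Lemma 2.**

*(a) The function $\psi$ is 1-strongly convex with respect to $\|\cdot\|_1$. For $u,v\in\Delta_N$,*

$$\tfrac12\|u-v\|_1^2\le D(u,v)\le H.$$

*(b) On $\{y:\sum_iy(i)=1\}$, the map $P$ is 2-Lipschitz in $\|\cdot\|_1$. For every $u\in\Delta_N$,*

$$\|y-P(y)\|_1\le\langle\mathrm{sgn}(y),y-u\rangle.$$

*(c) Let $z\in\Delta_N$, $W>0$ and $z'=\arg\min_{v\in\Delta_N}\{\langle g,v\rangle+WD(v,z)\}$. Then $\|z'-z\|_1\le\|g\|_\infty/W$, and for every $u\in\Delta_N$,*

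$$\langle g,z-u\rangle\le W\big[D(u,z)-D(u,z')\big]+\frac{\|g\|_\infty^2}{2W}.$$

**Proof.** (a) For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). Here $H(p-1)=e^2$ and $\|v\|_1\le N^{1-1/p}\|v\|_p\le e\|v\|_p$. This proves strong convexity and the lower bound. By homogeneity, $D(u,v)=\psi(u)+\psi(v)-\langle\nabla\psi(v),u\rangle$. On the simplex, $\psi\le H/2$ and the inner product is nonnegative, which proves the upper bound.

(b) The map $y\mapsto y_+$ is 1-Lipschitz, and $\|y_+\|_1\ge1$. Normalization is 2-Lipschitz on vectors of norm at least one. If $\nu$ is the total negative mass of $y$, then $\|y_+\|_1=1+\nu$ and $\|y-P(y)\|_1=2\nu$. Finally, $\langle\mathrm{sgn}(y),y-u\rangle\ge\|y\|_1-1=2\nu$.

(c) First-order optimality gives

$$\langle g,z'-u\rangle\le W\big[D(u,z)-D(u,z')-D(z',z)\big].$$

Taking $u=z$ and using (a) gives $W\|z'-z\|_1^2\le\langle g,z-z'\rangle$, which proves the first claim. For the second, add $\langle g,z-z'\rangle\le \|g\|_\infty^2/(2W)+WD(z',z)$. ∎

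### A.1 Proof of Lemma 1, Grouping

Fix $\tau\le T$. Cut $[\tau]$ into consecutive groups $\{s_i,\dots,e_i\}$, $i\in[m]$, of length $B$, where the last may be shorter. Then $m\le n:=\lceil T/B\rceil$. Let $A_t=\sum_{s\le t}c_s$. For every $v\in\mathbb R^N$, we have $\|c_t(v)\|\le\|v\|_1$ and $\|A_t(v)\|\le B\|v\|_1$. Summation by parts gives

$$\sum_{t\le\tau}c_t(x_t)=\sum_{i=1}^m\sum_{t=s_i}^{e_i}c_t(x_t-x_{s_i})+A_\tau(x_{s_m})-\sum_{i<m}A_{e_i}(x_{s_{i+1}}-x_{s_i}).$$

In the first sum, the terms with a fixed offset $t-s_i$ come from non-overlapping intervals. Their norms therefore add up to at most $\mathrm{Var}_n(x)$, and there are at most $B$ offsets. The second term has norm at most $B$, and the last sum has norm at most $B\,\mathrm{Var}_n(x)$. ∎

### A.2 Proof of Theorem 1, Regret for MARE

The sequence $W_t$ is nondecreasing, and $R/(4H)\le W_1\le R/(2H)$. Also $\|g_t\|_\infty\le2$, and the coordinates of $y_t$ sum to one. Fix $u\in\Delta_N$. By Lemma 2(b),

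$$\langle\ell_t,x_t-u\rangle\le\langle\ell_t,y_t-u\rangle+\|x_t-y_t\|_1\le\langle g_t,y_t-u\rangle .$$

By the definition of $y_t$,

$$\langle g_t,y_t-u\rangle=\langle g_t,z_t-u\rangle+\sum_jw_t^j\langle g_t,z_t-a_t^j\rangle .$$

Apply Lemma 2(c) with comparator $u$, and with each comparator $a_t^j$. Since $w_t^jW_t=b_t^j$ and $\sum_jw_t^j=1$, we obtain

$$\begin{aligned}\langle\ell_t,x_t-u\rangle\le{}& W_t\big[D(u,z_t)-D(u,z_{t+1})\big]\\&+\sum_jb_t^j\big[D(a_t^j,z_t)-D(a_t^j,z_{t+1})\big]+\frac4{W_t}.\end{aligned}\tag{1}$$

Sum (1) over $t\le\tau$. The first terms add up to at most $HW_\tau$, because $W_t$ is nondecreasing and $0\le D\le H$.

During one lifetime at scale $j$, the anchor $a$ and the stake $b$ are constant, and the iterate starts at $a$. The corresponding terms of (1) telescope to $-bD(a,z)$, where $z$ is the iterate after the last round included. For an unfinished lifetime this is nonpositive. For a finished one, Lemma 2(a) gives

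$$-bD(a,z)\le-b\varepsilon_j^2/2=-Hq_jb .$$

The renewal increases $W$ by exactly $q_jb$. Hence the anchor terms add up to at most $-H(W_{\tau+1}-W_1)$. Using $R^2\ge36HT$,

$$\mathrm{Reg}_\tau\le HW_1+\frac{4T}{W_1}\le\frac R2+\frac{16HT}R\le R.\qquad∎$$

### A.3 Proof of Theorem 1, Variation for MARE

Let $M_j$ be the number of renewals of scale $j$. We first show that there are few renewals.

**Lemma 3.** *For $j\in[J]$, we have $M_j+1\le9jH/\varepsilon_j^2$. Consequently, for every integer $r\ge0$,*

$$S_r:=\sum_{r<j\le J}\varepsilon_j(M_j+1)\le\frac{9H(r+2)}{\varepsilon_r}.$$

**Proof.** While scale $j$ has stake $b$, we have $W_t\ge b$. By Lemma 2(c), the iterate then moves at most $2/b$ per round. A finished lifetime with stake $b$ therefore lasts at least $\varepsilon_jb/2$ rounds. Adding up the finished lifetimes gives

$$T\ge\frac{\varepsilon_jb_1^j}2\sum_{k=0}^{M_j-1}(1+q_j)^k=\frac{T}{2\cdot4^{j}}\big((1+q_j)^{M_j}-1\big).$$

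Thus $(1+q_j)^{M_j}\le1+2\cdot4^j\le9^j$. Since $\varepsilon_j^2\le4\le2H$, we have $q_j\le1$, and so $1+q_j\ge2^{q_j}$. It follows that

$$M_j\le j\log_2(9)/q_j\le7jH/\varepsilon_j^2.$$

Adding $1\le2H/\varepsilon_j^2$ proves the first claim. The second follows from $\sum_{j>r}j2^{-j}=(r+2)2^{-r}$. ∎

Put $v_t^j=z_t-a_t^j$. The renewal rule ensures $\|v_t^j\|_1<\varepsilon_j$ for all $t$, and

$$y_t=z_t+\sum_jw_t^jv_t^j .$$

Fix $r\ge0$. For $s\le t$, let $I(s,t)$ be the set of scales $j>r$ renewed in one of the rounds $s,\dots,t-1$. In any family of pairs allowed by $\mathrm{Var}_n$, each renewal belongs to at most one pair.

*Variation of $z$.* Let $\delta=\|z_t-z_s\|_1$, so $\delta\le2$. Suppose $\delta\ge4\varepsilon_r$, and take the largest $j$ with $2\varepsilon_j\le\delta$. Then $r<j\le J$ and $\delta<4\varepsilon_j$. Scale $j$ was renewed between $s$ and $t$, since otherwise both points would be at distance less than $\varepsilon_j$ from the same anchor. In all cases, therefore,

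$$\delta\le4\varepsilon_r+4\sum_{j\in I(s,t)}\varepsilon_j.$$

Summing over $n$ pairs gives the first bound below. The second follows from the bound $2/W_1$ on each step:

$$\mathrm{Var}_n(z)\le4n\varepsilon_r+4S_r,\qquad \mathrm{Var}_n(z)\le8HT/R.\tag{2}$$

*Scales $j\le r$.* The vector $\sum_{j\le r}w_t^jv_t^j$ has norm at most $\varepsilon_r$, and it vanishes if $r=0$. Its modulus of variation is at most $2n\varepsilon_r\,\mathbb I[r\ge1]$.

*Scales $j>r$.* The increment of $\sum_{j>r}w^jv^j$ from $s$ to $t$ equals

$$\sum_{j>r}w_t^j(v_t^j-v_s^j)+\sum_{j>r}(w_t^j-w_s^j)v_s^j .$$

If $j\notin I(s,t)$, then $v_t^j-v_s^j=z_t-z_s$. Otherwise this difference has norm at most $2\varepsilon_j$. The increment therefore has norm at most

$$\|z_t-z_s\|_1+2\sum_{j\in I(s,t)}\varepsilon_j+\sum_{j>r}\varepsilon_j|w_t^j-w_s^j| .$$

The weight $w^j$ lies in $[0,1]$ and can increase only when scale $j$ is renewed. Its total variation is thus at most $2M_j+1$. Summing over $n$ pairs bounds the modulus of variation of this part by $\mathrm{Var}_n(z)+4S_r$.

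Combining the three parts gives

$$\mathrm{Var}_n(y)\le2\,\mathrm{Var}_n(z)+2n\varepsilon_r\,\mathbb I[r\ge1]+4S_r.\tag{3}$$

It remains to choose $r$. Let $\rho=HT^2/(nR^2)$ and $\Lambda=\ln(1+\rho)$.

If $\rho\le4$, take $r=0$. By (2), (3) and Lemma 3,

$$\mathrm{Var}_n(y)\le88HT/R=88\sqrt{Hn\rho},$$

and $\rho\le2.5\Lambda$ in this range.

If $\rho>4$, put $\varepsilon_*=\sqrt{H\Lambda/n}=\varepsilon_0\sqrt{\rho\Lambda}>2\varepsilon_0$. Choose $r\ge1$ with $\varepsilon_r\le\varepsilon_*<2\varepsilon_r$. Since $\Lambda\le\rho$, we have $r\le\log_2\rho$. Together with $\Lambda>1.6$, this gives $r+2\le3\Lambda$. By (2), (3) and Lemma 3,

$$\mathrm{Var}_n(y)\le10n\varepsilon_r+12S_r\le10n\varepsilon_*+\frac{648H\Lambda}{\varepsilon_*}=658\sqrt{Hn\Lambda}.$$

Finally, $\mathrm{Var}_n(x)\le2\,\mathrm{Var}_n(y)$ by Lemma 2(b). ∎

### A.4 Proof of Theorem 2 and Corollary 1, Disparity for MARE

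Take $n=\lceil T/B\rceil$, so that $T/B\le n\le2T/B$. Lemma 1 and Theorem 1 give

$$\mathrm{Disp}\le B+C\sqrt{HBT\ln(1+HBT/R^2)}.$$

Since $R\le T$ and $B\le T$, the logarithm is at least $\ln(1+B/T)\ge(B/T)\ln2$. The term $B$ is therefore absorbed by the second term. The bound $\mathrm{Disp}\le T$ always holds. This proves Theorem 2.

For Corollary 1, use epochs of lengths $T'=1,2,4,\dots$. If $T'<36H$, play a constant distribution. Otherwise restart Algorithm 1 with horizon $T'$ and $R=6\sqrt{HT'}$. The regret on any prefix of an epoch is at most $12\sqrt{HT'}$.

Set the residuals after round $t$ to zero. Within each epoch, their partial sums have norm at most $2B$. If the play is constant, or if $2B>T'$, the epoch has disparity at most $\min\{T',2B\}\le\sqrt{2BT'}$. Otherwise Theorem 2 bounds its disparity by $C\sqrt{HBT'\ln(1+B)}$. Every epoch begun by round $t$ has $T'\le t$, so summing the geometric series proves both claims. ∎

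### A.5 Proof of Theorem 3, Lower Bound

Let $d=\lfloor\log_2N\rfloor$. Assign to each expert a vector $e\in\{-1,1\}^d$ so that every vector is used. We first prove a bound with two free parameters.

**Lemma 4.** *Let $K,h\ge1$ be integers with*

$$2Kdh\le T\qquad\text{and}\qquad dhT\ge8K4^KR^2.$$

*Then every learner as in Theorem 3 has, on some instance,*

$$\mathbb E[\mathrm{Disp}]\ge\tfrac1{12}\min\{1,B/h\}\sqrt{KdhT}.$$

**Proof.** Put $m=\lfloor T/(2Kdh)\rfloor\ge T/(4Kdh)$ and $\theta=\min\{1,B/h\}$. There are $K$ phases, and phase $k$ has amplitude $\mu_k=2^{k-K}$. Each phase contains $m$ blocks for each coordinate $i\in[d]$. Each block has an independent uniform sign $\sigma$. It consists of $h$ *silent* rounds followed by $h$ *active* rounds.

Consider a round $t$ in a block with coordinate $i$ and sign $\sigma$, in phase $k$. Draw a label $Y_t\in\{-1,1\}$, independently across rounds given the signs. Its conditional mean is zero in a silent round and $-\mu_k\sigma$ in an active round. Define

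$$\ell_t(e)=-Y_te_i,\qquad c_t(e)=\begin{cases}\theta\sigma e_i&\text{in a silent round,}\\-\theta\sigma e_i&\text{in an active round.}\end{cases}$$

Any remaining rounds have zero losses and residuals. Every expert's partial sum of residuals is at most $\theta h\le B$ in absolute value, and returns to zero after each block. The residuals are therefore $B$-balanced.

Let $\xi_t$ be the mean of $e_i$ under $x_t$, and write $\sigma_t$ for the sign of the current block. Define

$$U_k=-\mathbb E\sum_{t\text{ active in phase }k}\sigma_t\xi_t,\qquad G_k=\sum_{l\le k}\mu_lU_l .$$

In a silent round, $\xi_t$ is independent of $\sigma_t$. Hence

$$\mathbb E\sum_tc_t(x_t)=\theta\sum_{k=1}^KU_k.\tag{4}$$

Now fix $k$, and replace all losses after phase $k$ by zero. This does not change the play up to the end of phase $k$, so the learner's expected total loss is $-G_k$.

Condition on the signs of phase $k$. All earlier losses have conditional mean zero. By Jensen's inequality, the expected loss of the best expert is at most $-\mu_kdh\,\mathbb E|\zeta_1+\dots+\zeta_m|$, where the $\zeta_l$ are independent uniform signs. Khintchine's inequality gives $\mathbb E|\zeta_1+\dots+\zeta_m|\ge\sqrt{m/2}$ (Szarek, 1976). The regret guarantee thus implies

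$$G_k\ge\mu_kQ-R,\qquad\text{where } Q:=dh\sqrt{m/2}\ge\sqrt{\frac{dhT}{8K}}\ge2^KR .$$

Since $\mu_kQ\ge2R$, we have $G_k\ge\mu_kQ/2$ for every $k$. With $G_0=0$, summation by parts gives

$$\sum_{k=1}^KU_k=\sum_{k=1}^K\frac{G_k-G_{k-1}}{\mu_k}=\sum_{k<K}\frac{G_k}{2\mu_k}+G_K\ge\frac{KQ}4\ge\frac{\sqrt{KdhT}}{12}.$$

By (4), some realization of the signs and labels satisfies the claim.

For learners given the residuals in advance, assign a distinct basis vector $\mathbf u$ of $\mathbb R^T$ to each block. Use the residual $\theta e_i\mathbf u$ in its silent rounds and $-\theta e_i\mathbf u$ in its active rounds. These residuals are deterministic and $B$-balanced in $\|\cdot\|_1$. A learner given this fixed sequence is therefore a blind learner, and the argument above applies to it. Pairing its final residual sum with the vector of block signs recovers the scalar sum in (4). That vector has sup norm one, so the $\ell_1$ norm is at least this scalar sum. ∎

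When $\theta=1$, the scalar instance is a classification problem with a demographic parity constraint. Expert $e$ predicts $e_i$, and the hidden group of the example is $\sigma$ in silent rounds and $-\sigma$ in active rounds.

We now choose $K$ and $h$. Let $\kappa=dBT/R^2$. The assumptions on $R$ imply $2d\le T$.

*Case 1: $\kappa<32$.* Take $K=1$ and $h=\lceil32R^2/(dT)\rceil$. Then $B\le h\le64R^2/(dT)$, and $2dh\le128R^2/T\le T$. Lemma 4 gives

$$\mathbb E[\mathrm{Disp}]\ge\frac B{12}\sqrt{\frac{dT}h}\ge\frac{dBT}{96R}=\frac{\sqrt{dBT\kappa}}{96}\ge\frac{\sqrt{dBT\ln(1+\kappa)}}{96}.$$

*Case 2: $\kappa\ge32$.* Let $K_*\ge1$ be the largest integer with $8K_*4^{K_*}\le\kappa$. Then $\kappa<256^{K_*}$, so $\ln(1+\kappa)\le6K_*$. There are three possibilities.

- If $2K_*dB\le T$, take $K=K_*$ and $h=B$. Lemma 4 gives the bound $\sqrt{K_*dBT}/12\ge\sqrt{dBT\ln(1+\kappa)}/30$.
- If $2dB\le T<2K_*dB$, take $h=B$ and $K=\lfloor T/(2dB)\rfloor$. Then $1\le K<K_*$ and $Kdh\ge T/4$. Lemma 4 gives the bound $T/24$.
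- If $2dB>T$, take $K=1$ and $h=\lfloor T/(2d)\rfloor\le B$. Then $dhT\ge T^2/4\ge32R^2$. Lemma 4 again gives $T/24$.

In every case,

$$\mathbb E[\mathrm{Disp}]\ge\tfrac1{96}\min\Big\{T,\sqrt{dBT\ln(1+\kappa)}\Big\}.$$

Finally, $d\le H\le Cd$, and $\ln(1+a\kappa)\le a\ln(1+\kappa)$ for $a\ge1$. The right-hand side is therefore at least $c\,\Psi(R,B)$. ∎

### A.6 Proof of Theorem 4, Regret on Every Interval

For the upper bound, run mirror descent on $\ell_t$ with constant $W=R/(2H)$, and play its iterates. By Lemma 2, its regret on any interval is at most

$$HW+\frac T{2W}=\frac R2+\frac{HT}R\le R.$$

Its path length is at most $2HT/R$. Lemma 1 gives $\mathrm{Disp}\le B(1+4HT/R)\le5HBT/R$, and $\mathrm{Disp}\le T$ always holds.

For the lower bounds, take the construction of Lemma 4 with $K=m=1$, which has length $2dh$. Provided $2dh\le T$, concatenate $\lfloor T/(2dh)\rfloor\ge T/(4dh)$ independent copies. On each copy, the best expert for that copy has expected loss at most $-dh$.

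Suppose that the learner's expected regret on each copy is at most $dh/2$. Its expected loss on each copy is then at most $-dh/2$. By the calculation leading to (4), each copy contributes at least $\theta dh/2$ to the expected residual sum. Hence some fixed instance has

$$\mathbb E[\mathrm{Disp}]\ge\min\{1,B/h\}\,T/8.\tag{5}$$

For the first claim, take $h=\lceil2R/d\rceil$, so that $R\le dh/2$. The assumptions imply $R\ge d$. Hence $h\le4R/d$ and $2dh\le8R\le T$. Then (5) is at least $\frac1{32}\min\{T,dBT/R\}$, and $d\ge cH$.

For the second claim, the stated value of $h$ satisfies $\Gamma\sqrt{2dh}\le dh/2$. Since $h\le B$, inequality (5) gives $T/8$. ∎
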